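# On the second-order gap in multiobjective optimization problems with completely positive constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Nguyen gave a sufficient condition for essential local efficiency of second order in terms of the second subderivative, and asked for a matching necessary condition. We study this question for the cone of completely positive matrices of order $r$. For $r\le 4$, their condition characterizes essential efficiency. For $r\ge 6$, the cone is not second-order regular. For $r\ge 7$ and any number of objectives, no curvature term depending only on the point of the cone, the multiplier and the direction closes the gap, even for quadratic objectives and a strictly feasible affine constraint. The same is true of every test that examines critical directions one at a time, using only the cone, the multiplier set and the data along the direction. We also show that bounded auxiliary variables can be eliminated from a completely positive constraint with a polynomial increase in its order. Consequently, every closed spectrahedral shadow is the solution set of one affine completely positive constraint without auxiliary variables.

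**Keywords:** Essential local efficient solutions of second order, no-gap optimality conditions, second subderivative, completely positive cone, spectrahedral shadow

## 1. Introduction

A necessary and a sufficient second-order optimality condition are said to have no gap if they differ only in the strictness of one inequality. In the classical results, this inequality is checked along each critical direction. It involves the Hessian of the Lagrangian and a term measuring the curvature of the constraint set.

We examine whether such a pair exists for the problem

$$\operatorname{Min}_{\mathbb R^m_+}\{f(x): g(x)\in C\},\tag{MP}$$

where $C$ is a nonempty closed subset of a Euclidean space $\mathbb E$, and $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb E$ are of class $C^2$.

For $m=1$ and convex $C$, no-gap conditions hold under a constraint qualification if $C$ is second-order regular [1], [2] or, more generally, parabolically derivable and parabolically regular [3]. This covers polyhedra, second-order cones and semidefinite cones. Without such regularity, Ioffe [4] and Gfrerer [5] work with approximate multipliers. For general closed sets, necessary conditions are given in [6] and sufficient conditions in [7], with different curvature terms; see also [8]. Building on [7] and on Penot [9], Nguyen and Nguyen [10] proved a sufficient condition for (MP) whose curvature term is the second subderivative of the indicator function of $C$. They posed the problem of finding a necessary condition with no gap to it.

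We show that no such condition exists even for a standard convex cone, the completely positive cone

$$\mathcal C_r:=\Big\{\sum_{j=1}^k a_ja_j^T:\ k\in\mathbb N,\ a_j\in\mathbb R^r_+\Big\}.$$

This cone gives exact convex reformulations of mixed-binary nonconvex quadratic programs [11]. It is known not to be facially exposed for $r\ge5$ [12], but we know of no earlier result deciding its second-order regularity for these orders. We prove the following.

- For $r\ge6$, the cone $\mathcal C_r$ has a tangent direction with an empty second-order tangent set. Hence it does not satisfy the regularity assumptions of [1]–[3] (Theorem 3.5).
- For $r\ge7$, the non-strict form of the condition in [10] can fail at an essential local efficient solution of second order. No other directional test, in the sense of Definition 3.1, closes the gap (Theorem 3.7).
- Every closed projection of a spectrahedron is the preimage of some $\mathcal C_N$ under an affine map (Theorem 4.2). In the plane, these preimages are exactly the closed convex semialgebraic sets.

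The first two results use copositive matrices found by Hildebrand [13]. The third uses the technique, familiar from Burer [11], of restricting the factors of a completely positive matrix by linear equations on its entries.

Section 2 collects definitions and known results. Section 3 treats the optimality conditions, and Section 4 describes the feasible sets. Section 5 states what remains open.

## 2. Preliminaries

The space $\mathbb S^r$ of symmetric matrices of order $r$ carries the trace inner product. We write $e_j$ for the unit coordinate vectors, $\mathbf 1$ for the all-ones vector, and $a\circ b:=ab^T+ba^T$. Inequalities between vectors are componentwise. The tangent cone, the normal cone of convex analysis, the indicator function and the support function of $C$ are denoted by $T_C$, $N_C$, $\delta_C$ and $\sigma_C$.

**Definition 2.1.** Let $C$ be closed and convex, $Y\in C$, $d\in T_C(Y)$ and $\mu\in\mathbb E$.

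(i) The *second-order tangent set* $T^2_C(Y,d)$ consists of all limits of sequences $w_k$ such that $Y+t_kd+\frac12t_k^2w_k\in C$ for some $t_k\downarrow0$.

(ii) The *second subderivative* of $\delta_C$ is

$$\mathrm d^2\delta_C(Y;\mu)(d):=\liminf_{\substack{t\downarrow0,\ d'\to d\\ Y+td'\in C}}\frac{-2\langle\mu,d'\rangle}{t}.$$

(iii) The set $C$ is *second-order regular* if the following hold for all such $Y$ and $d$:

- $\operatorname{dist}(w_k,T_C^2(Y,d))\to0$ whenever $Y+t_kd+\frac12t_k^2w_k\in C$, $t_k\downarrow0$ and $t_kw_k\to0$;
- $\operatorname{dist}(Y+td+\frac12t^2w,C)=o(t^2)$ for every $w\in T_C^2(Y,d)$.

In this case $T^2_C(Y,d)$ is nonempty and convex.

Let $\bar x$ be feasible for (MP). The Lagrangian is $L(x,\lambda,\mu):=\langle\lambda,f(x)\rangle+\langle\mu,g(x)\rangle$, and the cone of *critical directions* is

$$K(\bar x):=\{u:\ \nabla f(\bar x)u\le0,\ \nabla g(\bar x)u\in T_C(g(\bar x))\}.$$

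For convex $C$, the *multiplier set* is

$$\Lambda(\bar x):=\{(\lambda,\mu)\ne0:\ \lambda\in\mathbb R^m_+,\ \mu\in N_C(g(\bar x)),\ \nabla_xL(\bar x,\lambda,\mu)=0\}.$$

**Definition 2.2.** (see [10]) A feasible point $\bar x$ is a *local efficient solution* if no feasible $x$ near $\bar x$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is an *essential local efficient solution of second order*, or briefly an *essential solution*, if there is $\gamma>0$ such that, for all $x$ near $\bar x$,

$$\varphi(x):=\max\{f_1(x)-f_1(\bar x),\dots,f_m(x)-f_m(\bar x),\operatorname{dist}(g(x),C)\}\ge\gamma\|x-\bar x\|^2.$$

**Lemma 2.3.** (see [10, Theorem 3.4]) *A feasible point $\bar x$ is an essential solution if, for each $u\in K(\bar x)\setminus\{0\}$, some nonzero pair $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb E$ satisfies*

$$\nabla_xL(\bar x,\lambda,\mu)=0,\tag{1}$$

$$\nabla^2_{xx}L(\bar x,\lambda,\mu)(u,u)+\mathrm d^2\delta_C(g(\bar x);\mu)(\nabla g(\bar x)u)>0.\tag{2}$$

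**Remark 2.4.** The cone $\mathcal C_r$ is closed and convex and has nonempty interior. Its dual cone consists of the *copositive* matrices, that is, those $Z\in\mathbb S^r$ with $a^TZa\ge0$ for all $a\ge0$. Thus $\mu\in N_{\mathcal C_r}(Y)$ if and only if $-\mu$ is copositive and $\langle\mu,Y\rangle=0$. For copositive $Z$ and all $Y\in\mathbb S^r$, we have

$$\langle Z,Y\rangle\ge-\|Z\|\operatorname{dist}(Y,\mathcal C_r).\tag{3}$$

Moreover, if $Z$ is copositive, $a\ge0$ and $a^TZa=0$, then $Za\ge0$.

**Lemma 2.5.** *Let $\Gamma:\mathbb R^p\to\mathbb R^N$ be linear and injective, and let $X\in\mathbb S^p$. Then $\Gamma X\Gamma^T\in\mathcal C_N$ if and only if $X$ is a finite sum of matrices $zz^T$ with $\Gamma z\ge0$.*

*Proof.* If $\Gamma X\Gamma^T=\sum_j a_ja_j^T$ with $a_j\ge0$, then every $a_j$ is orthogonal to $\ker\Gamma^T$. Hence $a_j=\Gamma z_j$ for some $z_j$, and injectivity gives $X=\sum_jz_jz_j^T$. The converse is immediate. □

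A *spectrahedron* is a set $\{w:A(w)\succeq0\}$, where $A$ is an affine map into some $\mathbb S^r$. A *spectrahedral shadow* is a linear image of a spectrahedron.

**Lemma 2.6.** (i) (see [14], [15]) *The class of spectrahedral shadows is closed under affine images and preimages, finite intersections, conic hulls, closures and polars.*

(ii) (see [16]) *A spectrahedron with $0$ in its interior has the form $\{w:I+G(w)\succeq0\}$ with $G$ linear.*

(iii) (see [17]) *Every convex semialgebraic subset of $\mathbb R^2$ is a spectrahedral shadow.*

## 3. Second-order optimality conditions

In this section $C$ is closed and convex. We first specify the type of condition under consideration.

**Definition 3.1.** A *directional test* for $C$ is a rule that accepts or rejects each $u\in K(\bar x)\setminus\{0\}$, and whose decision depends only on $C$, on $\Lambda(\bar x)$, and on the curves

$$t\mapsto f(\bar x+tu),\qquad t\mapsto g(\bar x+tu).$$

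The test has *no gap* on a class of problems if both of the following hold on that class:

(N) at an essential solution, every nonzero critical direction is accepted;

(S) a feasible point at which every nonzero critical direction is accepted is a local efficient solution.

No continuity, homogeneity or computability is required of the rule. The next lemma shows that solvability of (1)–(2) is a directional test.

**Lemma 3.2.** *Let $u\in K(\bar x)$, and let $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb E$ satisfy (1). If $\mu\notin N_C(g(\bar x))$, then the left-hand side of (2) equals $-\infty$.*

*Proof.* Put $\bar Y:=g(\bar x)$ and $d:=\nabla g(\bar x)u$. By (1), $\langle\mu,d\rangle\ge0$. Choose $Y\in C$ with $c:=\langle\mu,Y-\bar Y\rangle>0$. Choose also $t_k\downarrow0$ and $d_k\to d$ with $\bar Y+t_kd_k\in C$. Set

$$\varepsilon_k:=(\|d_k-d\|+t_k)^{1/2},\qquad d_k':=(1-\varepsilon_kt_k)d_k+\varepsilon_k(Y-\bar Y).$$

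Then $d_k'\to d$. For large $k$, we have $\bar Y+t_kd_k'\in C$ by convexity, and $\langle\mu,d'_k\rangle\ge c\varepsilon_k-\|\mu\|\varepsilon_k^2$. The claim follows because $\varepsilon_k/t_k\to\infty$. □

For small orders this test is exact. The proof is the classical separation argument, compare [2], [5].

**Proposition 3.3.** *If $C$ is second-order regular, then the condition of Lemma 2.3 holds at every essential solution. This applies to $C=\mathcal C_r$ for $r\le4$.*

*Proof.* Let $\bar x$ be an essential solution and $u\in K(\bar x)\setminus\{0\}$. Put $d:=\nabla g(\bar x)u$, $T:=T_C^2(g(\bar x),d)$ and $I(u):=\{i:\nabla f_i(\bar x)u=0\}$. Let $G:=((f_i)_{i\in I(u)},g)$.

Expanding $\varphi$ along $\bar x+tu+\frac12t^2w$ gives, for all $w\in\mathbb R^n$ and $z\in T$,

$$\max\Big\{\max_{i\in I(u)}\big(\nabla f_i(\bar x)w+\nabla^2f_i(\bar x)(u,u)\big),\ \|\nabla g(\bar x)w+\nabla^2g(\bar x)(u,u)-z\|\Big\}\ge2\gamma\|u\|^2.$$

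Hence the affine set $\nabla G(\bar x)\mathbb R^n+\nabla^2G(\bar x)(u,u)$ has positive distance from the convex set $(-\mathbb R_+^{I(u)})\times T$. Strong separation yields a nonzero pair $(\lambda,\mu)$, with $\lambda\ge0$ supported on $I(u)$, that satisfies (1) and

$$\nabla^2_{xx}L(\bar x,\lambda,\mu)(u,u)>\sigma_T(\mu).$$

In particular, $\langle\mu,d\rangle=0$.

Suppose that $g(\bar x)+t_kd_k\in C$ with $t_k\downarrow0$ and $d_k\to d$. Then $w_k:=2(d_k-d)/t_k$ satisfies $\operatorname{dist}(w_k,T)\to0$. Therefore $-2\langle\mu,d_k\rangle/t_k=-\langle\mu,w_k\rangle\ge-\sigma_T(\mu)-o(1)$, which proves (2).

For $r\le4$, the cone $\mathcal C_r$ is the intersection of the semidefinite cone with the cone of entrywise nonnegative matrices [18]. These two cones are second-order regular and have a common interior point, so their intersection is second-order regular [2, Section 3.3.3 and Example 3.140]. □

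Now let $r\ge6$. We identify $\mathbb R^5$ with the first five coordinates of $\mathbb R^r$, and $\mathbb S^5$ with the leading block of $\mathbb S^r$. Let $J$ be the identity matrix of this block. With indices taken modulo 5, put

$$B:=\sum_{i=1}^5(e_i+e_{i+1})(e_i+e_{i+1})^T,\qquad \bar X:=B^2,\qquad v:=e_1+e_2,\qquad \ell:=(\tfrac12,\tfrac12,-4,0,-4)^T.$$

For $0\le\psi\le\pi/5$, let $H_\psi\in\mathbb S^5$ be the circulant matrix with first row

$$(1,\,-\cos\psi,\,\cos2\psi,\,\cos2\psi,\,-\cos\psi).$$

Here $H_0$ is the Horn matrix, and for $0<\psi<\pi/5$ these matrices belong to Hildebrand's family [13].

**Lemma 3.4.** *Let $0\le\psi\le\pi/5$.*

(i) *$\bar X-2\delta vv^T+\delta^2J\in\mathcal C_r$ for $0\le\delta\le2$.*

(ii) *$\langle H_\psi,\bar X\rangle=20(1-\cos\psi)^2\le5\psi^4$.*

(iii) *For $6\le j\le r$ and $\alpha,\beta\ge0$, the following matrix is copositive:*

$$Z_j(\psi,\alpha,\beta):=\alpha^2H_\psi-\alpha\beta\sin\psi\,(\ell\circ e_j)+\beta^2e_je_j^T.$$

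*Proof.* (i) The matrix equals $(B-\delta J)^2+2\delta(B-vv^T)$. The matrix $B-\delta J$ is symmetric and entrywise nonnegative, and $B-vv^T\in\mathcal C_r$.

(ii) The columns of $B$ are the five cyclic shifts of $b=(1,2,1,0,0)^T$, and $b^TH_\psi b=4(1-\cos\psi)^2$.

(iii) It suffices to prove that

$$a^TH_\psi a\ge\sin^2\psi\,\max\{\langle\ell,a\rangle,0\}^2\qquad\forall a\in\mathbb R^5_+.\tag{4}$$

Both sides are invariant under the permutation $(1\,2)(3\,5)$, so we may assume that $a_1\le a_2$. Comparing coefficients gives

$$a^TH_\psi a=\Big|\sum_{j=1}^5(-1)^j\mathrm e^{\mathrm i(j-1)\psi}a_j\Big|^2+4\cos\tfrac{5\psi}2\Big[(a_1a_4+a_2a_5)\cos\tfrac\psi2-a_1a_5\cos\tfrac{3\psi}2\Big].$$

The last term is nonnegative because $a_1\le a_2$. The imaginary part of the sum is

$$a_2\sin\psi-a_3\sin2\psi+a_4\sin3\psi-a_5\sin4\psi\ \ge\ (a_2-2a_3-4a_5)\sin\psi\ \ge\ \langle\ell,a\rangle\sin\psi.$$

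This proves (4). □

**Theorem 3.5.** *Let $r\ge6$ and $D_0:=v\circ e_6$. There are $c_1,c_2>0$ such that, for small $t>0$,*

$$c_1t^{4/3}\le\operatorname{dist}(\bar X+tD_0,\mathcal C_r)\le c_2t^{4/3}.$$

*Hence $D_0\in T_{\mathcal C_r}(\bar X)$ and $T^2_{\mathcal C_r}(\bar X,D_0)=\varnothing$. In particular, $\mathcal C_r$ is not second-order regular.*

*Proof.* Adding $(2\delta)^{-1}(2\delta v+te_6)(2\delta v+te_6)^T$ to the matrix in Lemma 3.4(i) gives

$$\bar X+tD_0+\delta^2J+\frac{t^2}{2\delta}e_6e_6^T\in\mathcal C_r\qquad(t\ge0,\ 0<\delta\le2).\tag{5}$$

The choice $\delta=t^{2/3}$ proves the upper bound. For $\psi=(t/10)^{1/3}$, we have

$$\langle Z_6(\psi,1,1),\bar X+tD_0\rangle\le5\psi^4-2t\sin\psi\le-t\psi/2.$$

The lower bound now follows from (3). □

We next construct the problems used in the main theorem. Let $r\ge7$ and $m\ge1$. Fix $E\in\operatorname{int}\mathcal C_r$ with $E_{77}=1$. For $\tau\in\{0,1\}$, put

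$$D:=J+10\,v\circ e_6,\qquad U_\tau:=2e_6e_6^T+(v+\tau e_1)\circ e_7.$$

Let $p_1,\dots,p_{m-1}$ be the standard basis of $\mathbb R^{m-1}$, and let $p_m:=-\sum_{i<m}p_i$. For $a,b\in\mathbb R$, let $\mathrm P(\tau,a,b)$ be the problem (MP) in the variables $(x,y)\in\mathbb R^3\times\mathbb R^{m-1}$, with $C=\mathcal C_r$ and

$$f_i(x,y):=x_3+ax_1^2+bx_2^2+x_3^2+\langle p_i,y\rangle+\|y\|^2,$$

$$g_\tau(x):=\bar X+x_1D+x_2U_\tau+x_3E.$$

The origin is feasible. The constraint is strictly feasible, since $\bar X+E\in\operatorname{int}\mathcal C_r$.

**Proposition 3.6.** *The following statements hold at the origin.*

(i) *All problems $\mathrm P(\tau,a,b)$ have the same multiplier set. Each of its elements $(\lambda,\mu)$ satisfies $\lambda\ne0$ and $\langle\mu,D\rangle=\mu_{66}=0$.*

(ii) *The origin is an essential solution of $\mathrm P(1,-1,1)$.*

(iii) *The origin is an essential solution of $\mathrm P(0,1,b)$ for every $b\in\mathbb R$.*

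(iv) *The origin is not a local efficient solution of $\mathrm P(0,-1,1)$.*

*Proof.* (i) A nonzero pair $(\lambda,-Z)$ with $\lambda\ge0$ is a multiplier if and only if $Z$ is copositive and

$$\langle Z,\bar X\rangle=\langle Z,D\rangle=\langle Z,U_\tau\rangle=0,\qquad\lambda_1=\dots=\lambda_m=\langle Z,E\rangle/m.$$

Since $E$ is an interior point, these conditions force $\lambda\ne0$.

Suppose that $Z$ is copositive and $\langle Z,\bar X\rangle=\langle Z,D\rangle=0$. Lemma 3.4(i) gives $2v^TZv\le\delta\langle Z,J\rangle$ for all small $\delta>0$. Thus $v^TZv=0$, and so $Zv\ge0$. The equation

$$0=\langle Z,D\rangle=\langle Z,J\rangle+20(Zv)_6$$

then shows that $Z_{ii}=0$ for $i\le5$. Hence the first five rows of $Z$ are nonnegative. Since

$$\langle Z,U_\tau\rangle=2Z_{66}+2(1+\tau)Z_{17}+2Z_{27},$$

the equation $\langle Z,U_\tau\rangle=0$ is equivalent to $Z_{66}=Z_{17}=Z_{27}=0$. This does not depend on $\tau$, $a$ or $b$.

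For (ii) and (iii), put

$$\kappa:=\max\{\|Z\|:Z\text{ copositive},\ \langle Z,E\rangle=1\},\qquad \eta_\tau(x):=x_3+\kappa\operatorname{dist}(g_\tau(x),\mathcal C_r).$$

The number $\kappa$ is finite because $E$ is an interior point. By (3), every nonzero copositive $Z$ satisfies

$$\eta_\tau(x)\ge-\frac{\langle Z,\bar X+x_1D+x_2U_\tau\rangle}{\langle Z,E\rangle}.\tag{6}$$

The maximum of the objectives is at least their mean, so we also have

$$(1+\kappa)\varphi(x,y)\ge\eta_\tau(x)+ax_1^2+bx_2^2+x_3^2+\|y\|^2.\tag{7}$$

(ii) By (7), it suffices to show that $\eta_1(x)\ge2x_1^2$ near the origin. If $x_1\le0$, then (6) with $Z=H_0$ gives $\eta_1(x)\ge5|x_1|/\langle H_0,E\rangle$, which is enough.

If $x_1>0$, write $x_1=s^4$ with $s>0$, and put

$$Z^s:=Z_6(s,s^2,s)+\big[s^4H_0+s^2(H_0e_2)\circ e_7+e_7e_7^T\big].$$

The quadratic form of the matrix in brackets is $z\mapsto(s^2z+z_7e_2)^TH_0(s^2z+z_7e_2)$. Hence $Z^s$ is copositive for small $s$. Direct computation gives

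$$\langle Z^s,\bar X\rangle\le5s^8,\qquad\langle Z^s,D\rangle=10s^4-20s^3\sin s,$$

$$\langle Z^s,U_1\rangle=2s^2+2s^2\langle H_0e_2,2e_1+e_2\rangle=0,\qquad\lim_{s\downarrow0}\langle Z^s,E\rangle=1.$$

Thus (6) yields $\eta_1(x)\ge(5-o(1))x_1^2$ as $x_1\downarrow0$, uniformly in $x_2$ and $x_3$.

(iii) Put $M:=1+|b|$. By (7), it suffices to show that $\eta_0(x)\ge Mx_2^2$ near the origin. If $x_2\le0$, then (6) with $Z=e_6e_6^T$ gives $\eta_0(x)\ge2|x_2|/E_{66}$, which is enough.

For $x_2>0$, fix $\psi\in(0,\pi/5]$ with $80M\psi^2\le1$. Take $Z=Z_7(\psi,\alpha,1)$ with $\alpha:=x_2/(20\psi^3)$. If $|x_1|\le\psi^4$, then

$$\langle Z,\bar X+x_1D+x_2U_0\rangle\le5\alpha^2\psi^4+5\alpha^2x_1-2\alpha x_2\sin\psi\le10\alpha^2\psi^4-\alpha\psi x_2=-\frac{x_2^2}{40\psi^2}.$$

For small $x_2$ we have $\langle Z,E\rangle\le2$, and (6) gives the claim.

(iv) For small $t>0$, put $\delta:=\sqrt t$ and $x_2:=50t^{3/2}$. To the matrix in Lemma 3.4(i), add

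$$\delta^{-1}(\delta v+10te_6)(\delta v+10te_6)^T+\delta^{-1}(\delta v+x_2e_7)(\delta v+x_2e_7)^T.$$

We obtain

$$\bar X+tD+x_2U_0+2500\,t^{5/2}e_7e_7^T\in\mathcal C_r.$$

Choose $\rho>0$ with $\rho E-e_7e_7^T\in\mathcal C_r$. Then the point given by $x=(t,\,50t^{3/2},\,2500\rho t^{5/2})$ and $y=0$ is feasible. At this point every objective equals $-t^2+O(t^{5/2})$, which is negative for small $t$. □

**Theorem 3.7.** *Let $r\ge7$ and $m\ge1$. Let $\mathcal P$ be the class of problems (MP) with $C=\mathcal C_r$, $n=m+2$, quadratic objectives and a strictly feasible affine constraint.*

(i) *Some problem in $\mathcal P$ has an essential solution $\bar x$ and a direction $u\in K(\bar x)\setminus\{0\}$ such that the left-hand side of (2) is negative for every nonzero $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb S^r$ satisfying (1).*

(ii) *No directional test satisfies both (N) and (S) on $\mathcal P$.*

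*Proof.* (i) Take $\mathrm P(1,-1,1)$ at the origin, and let $u$ be the unit vector of the variable $x_1$. Using (5) with $10t$ in place of $t$ and with $\delta=\sqrt t$, we get

$$\bar X+tD+50t^{3/2}e_6e_6^T\in\mathcal C_r$$

for small $t>0$. Hence $u$ is critical. By Proposition 3.6(i), the same curve shows that $\mathrm d^2\delta_{\mathcal C_r}(\bar X;\mu)(D)\le0$ for every multiplier $(\lambda,\mu)$. The left-hand side of (2) is therefore at most $-2\sum_i\lambda_i<0$. For the other nonzero solutions of (1), it equals $-\infty$ by Lemma 3.2.

(ii) Consider a directional test satisfying (N). Let $u=(u_1,u_2,u_3,u')$ be a nonzero critical direction of $\mathrm P(0,-1,1)$ at the origin. Every element of $T_{\mathcal C_r}(\bar X)$ has a nonnegative $(7,7)$ entry, so $u_3\ge0$. The inequalities $u_3+\langle p_i,u'\rangle\le0$, $i=1,\dots,m$, then give $u_3=0$ and $u'=0$.

If $u_2=0$, the data of $\mathrm P(0,-1,1)$ agree on the line $\mathbb Ru$ with those of $\mathrm P(1,-1,1)$. If $u_2\ne0$, they agree on this line with those of $\mathrm P(0,1,b)$, where $b:=1-2u_1^2/u_2^2$.

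In either case, $u$ is critical for the second problem. By Proposition 3.6(i)–(iii), that problem has the same multiplier set, and the origin is an essential solution of it. So the test accepts $u$ there, and hence also for $\mathrm P(0,-1,1)$.

Thus every nonzero critical direction of $\mathrm P(0,-1,1)$ is accepted. By Proposition 3.6(iv), property (S) fails. □

**Corollary 3.8.** *Let $r\ge7$ and $m\ge1$, and let $\Theta:\mathcal C_r\times\mathbb S^r\times\mathbb S^r\to[-\infty,\infty]$ be any function. Consider the condition that, for each $u\in K(\bar x)\setminus\{0\}$, some $(\lambda,\mu)\in\Lambda(\bar x)$ satisfies*

$$\nabla^2_{xx}L(\bar x,\lambda,\mu)(u,u)+\Theta(g(\bar x),\mu,\nabla g(\bar x)u)\ge0.$$

*If this condition is necessary for local efficiency on $\mathcal P$, then its strict form is not sufficient for local efficiency on $\mathcal P$.*

*Proof.* Let $\bar x$ be an essential solution with constant $\gamma$, and subtract $\frac\gamma2\|x-\bar x\|^2$ from every objective. Then $\bar x$ remains locally efficient, and $K(\bar x)$ and $\Lambda(\bar x)$ do not change. By strict feasibility, every multiplier has $\lambda\ne0$. Hence the necessary condition for the modified problem gives the strict inequality for the original one.

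The strict form is therefore a directional test satisfying (N). By Theorem 3.7(ii), it violates (S). □

**Remark 3.9.** The problems $\mathrm P(1,-1,1)$ and $\mathrm P(0,-1,1)$ differ only in one symmetric pair of entries of one coefficient matrix. Conditions that use more of the Jacobian than Definition 3.1 allows, such as conditions with approximate multipliers, are not excluded by Theorem 3.7.

## 4. Feasible sets of completely positive constraints

Projections of spectrahedra need not be spectrahedra [16], and they need not be second-order regular. We now show that all closed ones are feasible sets of affine completely positive constraints in the original variables. Keeping the variables matters for second-order theory, because quadratic growth can be lost when auxiliary variables are added. The main step is the following elimination theorem.

**Theorem 4.1.** *Let $r\ge2$, $q\ge1$ and $M_1,\dots,M_q\in\mathbb S^r$. There exist $N\le27qr^2$ and an injective affine map $\mathcal A:\mathbb S^r\to\mathbb S^N$ such that*

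$$\mathcal A(Y)\in\mathcal C_N\iff Y-\sum_{s=1}^q\theta_sM_s\in\mathcal C_r\ \text{ for some }\theta\in[-1,1]^q.$$

*Proof.* We encode each $\theta_s$ in the weights of a factorization, in such a way that it affects only the leading block of the factored matrix.

*Step 1: two orthogonal bases.* Let $k$ be the power of 2 with $r<k\le2r$, so that $k\ge4$. Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix. Obtain $h_j'$ from $h_j$ by changing the sign of the last coordinate. Then

$$\sum_jh_jh_j^T=\sum_jh'_jh_j'^T=kI,\qquad\langle h_i,h_j'\rangle\in\{k-2,\,2,\,-2\}.$$

In particular, $V:=\{\pm h_j,\pm h_j':1\le j\le k\}$ has $4k$ elements. We claim that, for nonnegative numbers $\pi_j$ and $\pi_j'$,

$$\sum_j(\pi_jh_jh_j^T+\pi_j'h_j'h_j'^T)=2kI\ \Longrightarrow\ \exists\,\theta\in[-1,1]:\ \pi_j=1+\theta,\ \pi_j'=1-\theta\ \ \forall j.\tag{8}$$

Indeed, the hypothesis says that $\sum_j(\pi_j-1)h_jh_j^T=\sum_j(1-\pi_j')h_j'h_j'^T$. This symmetric matrix has the eigenvectors $h_i$ and $h_j'$, with eigenvalues $k(\pi_i-1)$ and $k(1-\pi_j')$. Since $\langle h_i,h_j'\rangle\ne0$ for all $i$ and $j$, all these eigenvalues coincide. This proves (8).

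*Step 2: encoding the matrices $M_s$.* For each $s$ there are vectors $a_{sj},a'_{sj}\in\mathbb R^r_+$, $1\le j\le k$, such that

$$\sum_ja_{sj}=\sum_ja_{sj}',\qquad\sum_j(a_{sj}a_{sj}^T-a_{sj}'a_{sj}'^T)=M_s.\tag{9}$$

To find them, write $M_s=R^2-R'^2$ with $R,R'\in\mathbb S^r$. Since $k>r$, there is an $r\times k$ matrix $O$ with $OO^T=I$ and $O\mathbf 1=0$. The columns of $RO$ and $R'O$ satisfy (9). Adding the same large multiple of $\mathbf 1$ to all of them preserves (9) and makes them nonnegative.

Define $\alpha_s:V\to\mathbb R^r_+$ by $\alpha_s(\pm h_j):=a_{sj}$ and $\alpha_s(\pm h_j'):=a_{sj}'$. Let $\rho$ be an upper bound for all entries of these vectors.

*Step 3: a polyhedral cone.* Call $\omega\in\{\pm1\}^l$, $1\le l\le k$, *excluded* if it is not an initial segment of an element of $V$, while $(\omega_1,\dots,\omega_{l-1})$ is. There are at most $4k^2$ excluded words.

Let $P$ be the cone of vectors $z=(a,(\beta_s,b_s)_{s=1}^q)\in\mathbb R^r\times(\mathbb R\times\mathbb R^k)^q$ that satisfy $a\ge0$ and, for each $s$,

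$$-\beta_s\mathbf 1\le b_s\le\beta_s\mathbf 1,\tag{10}$$

$$\sum_{i=1}^l\omega_ib_{si}\le(l-2)\beta_s\quad\text{for every excluded word }\omega\text{ of length }l,\tag{11}$$

$$a\ge\beta_s\alpha_s(h)-\rho\,(k\beta_s-\langle h,b_s\rangle)\mathbf 1\quad\text{for every }h\in V.\tag{12}$$

Write this system as $\Gamma z\ge0$. The rows coming from $a\ge0$ and (10) show that $\Gamma$ is injective. The number of rows is

$$N\le r+q(2k+4k^2+4kr)\le27qr^2.$$

The cone $P$ contains $(a,0)$ for every $a\ge0$. For $h\in V$, it also contains the vector $z_{s,h}$ with $a=\alpha_s(h)$, $(\beta_s,b_s)=(1,h)$ and all other blocks zero. Here (11) holds because $h$ differs from each excluded word in some position. Inequality (12) holds because $k-\langle\tilde h,h\rangle\ge2$ for $\tilde h\in V\setminus\{h\}$.

Conversely, (11) and (12) give

$$z\in P,\quad\beta_s=1,\quad b_s\in\{\pm1\}^k\quad\Longrightarrow\quad b_s\in V\ \text{ and }\ a\ge\alpha_s(b_s).\tag{13}$$

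Now define

$$X(Y):=(Y\oplus0)+\frac12\sum_{s=1}^q\sum_{h\in V}z_{s,h}z_{s,h}^T,\qquad\mathcal A(Y):=\Gamma X(Y)\Gamma^T.$$

The map $\mathcal A$ is affine and injective. By Lemma 2.5, $\mathcal A(Y)\in\mathcal C_N$ if and only if $X(Y)$ is a finite sum of matrices $zz^T$ with $z\in P$.

*Step 4: the implication "$\Leftarrow$".* Put $\varepsilon(\pm h_j):=1$ and $\varepsilon(\pm h_j'):=-1$. By Step 1, (9) and the symmetry $h\mapsto-h$,

$$\frac12\sum_{h\in V}\varepsilon(h)z_{s,h}z_{s,h}^T=M_s\oplus0.$$

Therefore

$$X(Y)=\Big(\big(Y-\sum_s\theta_sM_s\big)\oplus0\Big)+\frac12\sum_{s,h}\big(1+\theta_s\varepsilon(h)\big)z_{s,h}z_{s,h}^T.$$

If $\theta\in[-1,1]^q$ and $Y-\sum_s\theta_sM_s\in\mathcal C_r$, this is a sum of the required form.

*Step 5: the implication "$\Rightarrow$".* Let $X(Y)=\sum zz^T$ with factors $z\in P$. The entries of $X(Y)$ outside the leading block give

$$\sum\beta_s\beta_{s'}=0\quad(s\ne s'),\qquad\sum(\beta_s^2-b_{si}^2)=0,$$

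where the sums run over the factors. By (10), all terms are nonnegative, so they all vanish. In view of (13), each factor therefore has one of the forms

$$(a,0)\ \text{ with }a\ge0,\qquad\text{or}\qquad\beta\big(z_{s,h}+(c,0)\big)\ \text{ with }\beta>0,\ h\in V,\ c\ge0.$$

Fix $s$, and consider the factors of the second form with this index. Let $\pi_j$ and $\pi_j'$ be the sums of $\beta^2$ over those with $h=\pm h_j$ and $h=\pm h_j'$, respectively. The $(b_s,b_s)$ block of $X(Y)$ is $2kI$. By (8), there is $\theta_s\in[-1,1]$ with $\pi_j=1+\theta_s$ and $\pi_j'=1-\theta_s$ for all $j$. The $(a,\beta_s)$ block then gives

$$\sum_j\big((1+\theta_s)a_{sj}+(1-\theta_s)a_{sj}'\big)+\sum\beta^2c=\sum_j(a_{sj}+a_{sj}').$$

By (9), $\sum\beta^2c=0$, so every $c$ is zero.

Finally, compare the leading blocks and use (9) again. This shows that $Y-\sum_s\theta_sM_s$ is the sum of $aa^T$ over the factors of the first form. Hence it belongs to $\mathcal C_r$. □

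**Theorem 4.2.** *For every closed spectrahedral shadow $\Omega\subset\mathbb R^n$, there exist $N$ and an affine map $\mathcal A:\mathbb R^n\to\mathbb S^N$ such that*

$$\Omega=\{x:\mathcal A(x)\in\mathcal C_N\}.$$

*If $\Omega$ is nonempty and contains no line, then $\mathcal A$ is injective, so $\Omega$ is affinely isomorphic to a section of $\mathcal C_N$.*

*Proof.* We may assume that $\Omega\ne\varnothing$. The last assertion follows from the first, since $\Omega$ is invariant under translation by the kernel of the linear part of $\mathcal A$.

*Case 1: $\Omega$ is the projection of a compact spectrahedron $\{(x,\theta):A(x)-\sum_s\theta_sM_s\succeq0\}$, with matrices of order $r$.* After rescaling, we have $|\theta_s|\le1$ and $\operatorname{tr}(A(x)-\sum_s\theta_sM_s)\le1$ on this spectrahedron. For $Y\in\mathbb S^r$, put

$$\widehat Y:=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T+Y\end{pmatrix}.$$

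If $\widehat Y\in\mathcal C_{r+1}$, then $Y\succeq0$ by taking the Schur complement. Conversely, if $Y\succeq0$ and $\operatorname{tr}Y\le1$, then $Y$ is a convex combination of matrices $ww^T$ with $\|w\|\le1$. Each $\widehat{ww^T}$ is the mean of the two matrices $zz^T$ with $z=(1,\mathbf 1\pm w)\ge0$. Thus $\widehat Y\in\mathcal C_{r+1}$. It follows that

$$\Omega=\Big\{x:\ \widehat{A(x)}-\sum_s\theta_s(0\oplus M_s)\in\mathcal C_{r+1}\ \text{ for some }\theta\in[-1,1]^q\Big\},$$

and Theorem 4.1 eliminates $\theta$.

*Case 2: $\Omega$ is compact.* Passing to its affine hull, we may assume that $0\in\operatorname{int}\Omega$. By Lemma 2.6(i), the polar of $\Omega$ equals $\Pi(W)$ for a spectrahedron $W$ and a linear map $\Pi$. The polar has $0$ in its interior, so some relative interior point of $W$ is mapped to $0$. Translate this point to the origin and restrict to the span of $W$. By Lemma 2.6(ii), we may then assume that $W=\{w:I+G(w)\succeq0\}$.

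This linear matrix inequality is strictly feasible. The bipolar theorem and semidefinite duality therefore give

$$x\in\Omega\iff\sup_{w\in W}\langle\Pi^*x,w\rangle\le1\iff\exists Z\succeq0:\ \operatorname{tr}Z\le1,\ G^*Z+\Pi^*x=0.$$

The pairs $(x,Z)$ on the right form a compact spectrahedron, so Case 1 applies.

*Case 3: $\Omega$ is closed.* Let $Q$ be the closed conic hull of $\{1\}\times\Omega$, so that $\Omega=\{x:(1,x)\in Q\}$. Let $Q_0$ be the quotient of $Q$ by its lineality space. This is a nonzero pointed closed convex cone. Hence it has a compact base $Q_1=\{w\in Q_0:\chi(w)=1\}$, where $\chi$ is linear.

By Lemma 2.6(i), $Q_1$ is a spectrahedral shadow. By Case 2, it is the preimage of some $\mathcal C_N$ under an affine map on the hyperplane $\chi=1$. Extend this map to a linear map $\mathcal A_0$ on the whole quotient space.

If $\chi(w)=0$ and $\mathcal A_0(w)\in\mathcal C_N$, then $w$ is a recession direction of $Q_1$, so $w=0$. Consequently,

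$$Q_0=\{w:\mathcal A_0(w)\oplus\chi(w)\in\mathcal C_{N+1}\}.$$

It remains to compose with the quotient map and with $x\mapsto(1,x)$. □

Since $\mathcal C_N$ is closed, convex and semialgebraic, Theorem 4.2 and Lemma 2.6(iii) give a complete description in the plane.

**Corollary 4.3.** *A subset of $\mathbb R^2$ is the preimage of some completely positive cone under an affine map if and only if it is closed, convex and semialgebraic.*

**Example 4.4.** The set $\{x_1^4+x_2^4\le1\}$ is not a spectrahedron [16], but it is affinely isomorphic to a section of a completely positive cone. The same conclusion about sections holds for $\{x_2\ge|x_1|^p\}$ with any rational $p>1$. For $p<2$, this set has an empty second-order tangent set at the origin in the direction $(1,0)$.

## 5. Conclusions

For completely positive constraints of order $r\ge7$, the sufficient condition of [10] has no matching necessary condition, and no other directional test closes the gap. For $r\le4$, that condition characterizes essential local efficiency of second order. As the order grows, affine completely positive constraints describe all closed spectrahedral shadows without auxiliary variables.

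We have not determined the exact threshold. It remains open whether the gap occurs for $r=5$ or $r=6$, and whether $\mathcal C_5$ is second-order regular.

## References

[1] J. F. Bonnans, R. Cominetti, and A. Shapiro, "Second order optimality conditions based on parabolic second order tangent sets", *SIAM J. Optim.*, vol. 9, pp. 466–492, 1999.

[2] J. F. Bonnans and A. Shapiro, *Perturbation analysis of optimization problems*. New York, USA: Springer, 2000.

[3] A. Mohammadi, B. S. Mordukhovich, and M. E. Sarabi, "Parabolic regularity in geometric variational analysis", *Trans. Amer. Math. Soc.*, vol. 374, pp. 1711–1763, 2021.

[4] A. D. Ioffe, "Variational analysis of a composite function: A formula for the lower second order epi-derivative", *J. Math. Anal. Appl.*, vol. 160, pp. 379–405, 1991.

[5] H. Gfrerer, "Second-order optimality conditions for scalar and vector optimization problems in Banach spaces", *SIAM J. Control Optim.*, vol. 45, pp. 972–997, 2006.

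[6] H. Gfrerer, J. J. Ye, and J. Zhou, "Second-order optimality conditions for nonconvex set-constrained optimization problems", *Math. Oper. Res.*, vol. 47, pp. 2344–2365, 2022.

[7] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, and J. Zhou, "Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems", *SIAM J. Optim.*, vol. 33, pp. 2625–2653, 2023.

[8] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, and J. Zhou, "Second-order optimality conditions for optimization problems with generalized equation constraints", arXiv:2604.25044, 2026.

[9] J. P. Penot, "Second-order conditions for optimization problems with constraints", *SIAM J. Control Optim.*, vol. 37, pp. 303–318, 1998.

[10] V.-T. Nguyen and T.-Y. Nguyen, "On the second-order sufficient optimality condition in nonconvex multiobjective optimization problems", *HPU2. Nat. Sci. Tech.*, vol. 3, no. 3, pp. 60–69, 2024.

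[11] S. Burer, "On the copositive representation of binary and continuous nonconvex quadratic programs", *Math. Program.*, vol. 120, pp. 479–495, 2009.

[12] Q. Zhang, "Completely positive cones: Are they facially exposed?", *Linear Algebra Appl.*, vol. 558, pp. 195–204, 2018.

[13] R. Hildebrand, "The extreme rays of the 5×5 copositive cone", *Linear Algebra Appl.*, vol. 437, pp. 1538–1547, 2012.

[14] J. Gouveia and T. Netzer, "Positive polynomials and projections of spectrahedra", *SIAM J. Optim.*, vol. 21, pp. 960–976, 2011.

[15] T. Netzer and D. Plaumann, *Geometry of linear matrix inequalities*. Cham, Switzerland: Birkhäuser, 2023.

[16] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets", *Comm. Pure Appl. Math.*, vol. 60, pp. 654–674, 2007.

[17] C. Scheiderer, "Semidefinite representation for convex hulls of real algebraic curves", *SIAM J. Appl. Algebra Geom.*, vol. 2, pp. 1–25, 2018.

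[18] J. E. Maxfield and H. Minc, "On the matrix equation $X'X=A$", *Proc. Edinburgh Math. Soc.*, vol. 13, pp. 125–129, 1962.
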